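# Universality and Undecidability of the Posterior and Empirical Distributions under Incomplete and Conflicting Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that all one learns about a large sample is that its empirical distribution lies in a set $\Lambda$ which misses the support $\Omega$ of the prior. Ben-Tal, Brown and Smith showed that, under uniqueness conditions, the posterior and empirical distributions converge to the pair of points minimizing relative entropy. We show that when the best point of $\Omega$ is not unique, every computable behavior on a segment of minimizers can occur. With 19 outcomes and the uniform prior on one fixed polytope, a nonconvex semialgebraic body $\Lambda$ can make the posterior follow, after a change of time scale, any computable sequence of measures on that segment. All these bodies have the same relative entropy projection from each point of $\Omega$. The posterior can therefore converge to a noncomputable point, and deciding whether it converges is $\Pi^0_3$-complete. We also attach to every polynomial a pair of *convex* semialgebraic bodies for which, under the uniform prior, the posterior converges exactly when the polynomial has no rational zero. By the recent negative solution of Hilbert's tenth problem over the rationals, convergence is undecidable for convex bodies with 33 outcomes.

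## 1 Introduction

Consider a decision maker whose prior for an unknown distribution $P$ on finitely many outcomes has support $\Omega$. She is told only that the empirical distribution $V^n$ of $n$ observations lies in a set $\Lambda$ disjoint from $\Omega$. If $P$ is known and $\Lambda$ is a convex body, the conditional limit theorem places $V^n$ near the point of $\Lambda$ closest to $P$ in relative entropy (see Csiszár [1984]). Ben-Tal, Brown and Smith [1988] proved the Bayesian counterpart. If each $p\in\Omega$ has a unique closest point in $\Lambda$, and a unique $p^*\in\Omega$ is closest to $\Lambda$, then the posterior degenerates at $p^*$. The limit depends only on the geometry of the two sets, and for convex sets it can be found by convex programming. They also showed by example that $p^*$ need not be unique even for convex sets. One would like to complete their theorem with a rule for breaking such ties, or at least with a criterion for a limit to exist. We show that neither can be given effectively.

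Ties have been studied in neighboring problems. When the whole sample is observed, its random fluctuations can move the posterior back and forth between equally good fits (Berk [1966]). Grendár [2004] considered conditioning when a known distribution has several projections. Hwang [1980] showed that Laplace's method resolves ties through Hessian determinants when the minimizers form nondegenerate manifolds. In our problem the posteriors form a deterministic sequence, so a rule of Hwang's type might be expected, at least for sets defined by polynomial inequalities. The obstacle is that $nV^n$ is an integer vector. The posterior is sensitive to which rational points lie in $\Lambda$, and we use this to make it solve Diophantine equations.

The closest precedents for our results concern richer models. Grove, Halpern and Koller [1996] showed that the existence of asymptotic conditional probabilities for first-order sentences is undecidable. Their proof requires conditioning on relations between individuals, and the unary first-order case is decidable. Hellouin de Menibus and Sablik [2018] characterized the limit measures of cellular automata by computability conditions, and Gayral, Sablik and Taati [2023] did so for lattice models at low temperature. The form of Corollary 5.2 is borrowed from these two papers. Their computations run on an infinite spatial configuration, whereas we have only a fixed number of frequencies. Ackerman, Freer and Roy [2019] showed that a single act of conditioning can be noncomputable. Here every posterior is computable, and the difficulty lies in the limit. We know of no earlier universality or undecidability theorem for the present model.

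In section 2 we describe the model and fix the prior. Section 3 contains the probability estimates. In section 4 we construct two families of sets $\Lambda$ and locate their lattice points. The main results are in section 5. Theorem 5.1 and Corollary 5.2 determine exactly which limiting behaviors occur in a class of semialgebraic bodies having identical relative entropy projections. Theorem 5.3 and Corollary 5.4 treat convex bodies. Section 6 discusses the consequences for inference.

## 2 The Probability Model

Let $S=\{v\in R^{m+1}\mid \sum_{i=0}^m v_i=1,\ v_i>0\}$ and $I(v,p)=\sum_i v_i\log(v_i/p_i)$. For $\Lambda\subseteq S$, let $\Lambda^n$ be the set of $v\in\Lambda$ for which $nv$ is an integer vector, and let $I(\Lambda,p)=\inf_{v\in\Lambda}I(v,p)$. A *closed body* is a nonempty compact subset of $S$ which is the closure of its interior in $S$.

The vector $P$ is drawn from a prior with support $\Omega\subset S$. Given $P$, the vector $nV^n$ is multinomial with parameters $n$ and $P$. For a closed body $\Lambda$ and large $n$, put

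$$\mathcal P^n=\Pr(P\in\cdot\mid V^n\in\Lambda),\qquad \mathcal V^n=\Pr(V^n\in\cdot\mid V^n\in\Lambda).$$

Convergence of measures means weak convergence, which we metrize by the Kantorovich distance $d$. The uniqueness conditions of Ben-Tal, Brown and Smith are as follows.

**A1** For each $p\in\Omega$, the function $I(\cdot,p)$ has a unique minimizer $\nu(p)$ on $\Lambda$.

**A2** The function $I(\Lambda,\cdot)$ has a unique minimizer $p^*$ on $\Omega$.

(Their Theorem 5.1 is worded with $p\in S$ in the first condition, but only $p\in\Omega$ is needed.) Our examples retain A1 and give up A2.

A set is *rational semialgebraic* if it is a Boolean combination of finitely many polynomial inequalities with integer coefficients. By Tarski [1951], square roots and closures may be used in describing such a set, and can be eliminated effectively.

We now fix the prior. Let $m\ge5$ and

$$q=10m,\qquad \alpha=\sqrt2/q,\qquad \tau=1/(10q),\qquad c=(2q)^{-5m}.$$

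Unless stated otherwise, **the prior is uniform on the polytope**

$$\Omega=\{p\in S\mid c/2\le p_m\le c,\ \ p_i\ge(1-p_m)/q\text{ for } i<m\}.\tag{1}$$

For empirical distributions we use the affine coordinates

$$h=v_m-\tfrac12,\qquad x=v_1,\qquad t=v_2-v_1,\qquad y_i=v_{i+3}-v_1\quad(0\le i\le m-4).$$

A point of $S$ lies in $S^n$ exactly when $n(h+\frac12)$, $nx$, $nt$ and all the $ny_i$ are integers. Define the wedge

$$W=\{0\le t\le\tau,\ \ 0\le h\le\tau,\ \ |x-\alpha|\le h,\ \ |y_i|\le h\text{ for all } i\}.$$

On $W$ we have $1.2/q\le v_i\le1.7/q$ for $0<i<m$, together with $v_0>0.3$ and $v_m\ge\frac12$. Hence $W\subset S$ and $W\cap\Omega=\emptyset$.

The edge $E=W\cap\{h=0\}$ consists of the points $\hat v(\theta)$, $0\le\theta\le1$, with $x=\alpha$, $y=0$ and $t=\tau\theta$. Define $\hat p(\theta)\in\Omega$ by

$$\hat p_m(\theta)=c,\qquad \hat p_i(\theta)=2(1-c)\hat v_i(\theta)\quad(i<m).$$

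Both $\hat v$ and $\hat p$ are affine and injective. We write $\hat v(\mu)$ and $\hat p(\mu)$ for the images of a measure $\mu$ on $[0,1]$. A closed body $\Lambda$ is called *admissible* if $E\subset\Lambda\subseteq W$.

## 3 Preliminary Probability Estimates

We first show that relative entropy does not distinguish between admissible bodies.

**Lemma 3.1** *Every admissible $\Lambda$ satisfies A1. For $p\in\Omega$, neither $\nu(p)$ nor $I(\Lambda,p)$ depends on the admissible body $\Lambda$. The minimizers of $I$ on $\Lambda\times\Omega$ are the pairs $(\hat v(\theta),\hat p(\theta))$, $0\le\theta\le1$.*

**Proof:** Let $p\in\Omega$, let $v\in W$ have $h>0$, and let $\bar v\in E$ have the same coordinate $t$ as $v$. Then $\sum_{i<m}|v_i-\bar v_i|\le4mh$. For $i<m$, both $\bar v_i$ and $p_i$ lie in $[1/(2q),1]$. By convexity,

$$I(v,p)-I(\bar v,p)\ge\sum_i(v_i-\bar v_i)\log\frac{\bar v_i}{p_i}\ge h\Big(\log\frac1{2c}-4m\log(2q)\Big)>0.$$

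Thus the minimizers on $\Lambda$ are those on $E$, and by strict convexity there is only one.

Write $p=((1-s)g,s)$, where $s=p_m$ and $g$ is a probability vector on $\{0,\dots,m-1\}$. Then

$$I(\hat v(\theta),p)=-\tfrac12\log(4s(1-s))+\tfrac12 I\big((2\hat v_i(\theta))_{i<m},\,g\big).$$

This is smallest exactly when $s=c$ and $g_i=2\hat v_i(\theta)$ for all $i<m$. ∎

The next lemma says that the probability of a lattice point of $W$ depends asymptotically only on its coordinate $h$.

**Lemma 3.2** *There are numbers $w_n(j)>0$ such that, uniformly over $v\in W^n$ as $n\to\infty$:*

*(a) $\Pr(V^n=v)=(1+o(1))\,w_n(nv_m)$;*

*(b) given $V^n=v$, we have $P_m\to c$ and $P_i/(1-P_m)-v_i/(1-v_m)\to0$ in probability for $i<m$.*

*Moreover, for large $n$ and all integers $j\in[n/2,(\frac12+\tau)n]$,*

$$c/4\le w_n(j+1)/w_n(j)\le\exp(-1).\tag{2}$$

**Proof:** In the coordinates $(s,g)$ the prior has density proportional to $(1-s)^{m-1}$ on $[c/2,c]\times\Gamma$, where $\Gamma=\{g\mid g_i\ge1/q\text{ for all } i\}$. Put $j=nv_m$. Let $g'$ have the Dirichlet distribution with parameters $nv_i+1$, $i<m$. Integrating the multinomial probability gives

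$$\Pr(V^n=v)=w_n(j)\Pr(g'\in\Gamma),\qquad w_n(j)=\frac{C\,n!}{j!\,(n-j+m-1)!}\int_{c/2}^c s^j(1-s)^{n-j+m-1}\,ds,$$

where $C$ depends only on $m$. The mean of $g'_i$ is $v_i/(1-v_m)+O(1/n)$ and its variance is $O(1/n)$. Since $v_i/(1-v_m)\ge2.4/q$, we obtain (a).

Given $V^n=v$, the vector $g$ is distributed as $g'$ conditioned on $\Gamma$. The density of $s$ is proportional to the integrand above, whose logarithmic derivative is at least $n/(2c)-2n\ge n$ for large $n$. This proves (b).

Finally, $w_n(j+1)/w_n(j)$ equals $(n-j+m-1)/(j+1)$ times a weighted average of $s/(1-s)$. The first factor lies in $[\frac12,2]$ for large $n$, and the second lies in $[c/2,2c]$. This gives (2). ∎

For admissible $\Lambda$, let $\lambda_n$ denote the law of $t(V^n)/\tau$ given $V^n\in\Lambda$. If $\Lambda^n$ is empty, set $\lambda_n=\delta_0$. This one-dimensional law governs both conditional distributions.

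**Lemma 3.3** *For admissible $\Lambda$, $d(\mathcal P^n,\hat p(\lambda_n))\to0$ and $d(\mathcal V^n,\hat v(\lambda_n))\to0$.*

**Proof:** Let $\epsilon>0$. Since $\Lambda$ is a closed body containing $E$, it has interior points with $h<\epsilon/2$. So for large $n$ it has a lattice point with $h<\epsilon/2$. By Lemma 3.2, the conditional probability of $h>\epsilon$ is then at most $2(n+1)^m\exp(-n\epsilon/2)$.

On $W$ we have $v-\hat v(t/\tau)=O(h)$. Hence $V^n-\hat v(t(V^n)/\tau)\to0$ in conditional probability. By Lemma 3.2(b), the same holds for $P-\hat p(t(V^n)/\tau)$. ∎

The last lemma of this section concerns general convex sets. It explains why the convex and nonconvex cases require different theorems.

**Lemma 3.4** *Let $\Lambda$ and $\Omega$ be any disjoint convex closed bodies in $S$, with the uniform prior on $\Omega$. There is a $C>0$ such that, for all large $n$, every minimizer $p^*$ of $I(\Lambda,\cdot)$ on $\Omega$, and $0<\epsilon\le1$,*

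$$\mathcal P^n\{p\mid |p-p^*|<\epsilon\}\ge C\epsilon^{2m}.$$

*In particular, a degenerate limit point is impossible unless A2 holds.*

**Proof:** Fix a ball in $\Lambda$, and contract it toward an arbitrary $v\in\Lambda$ by factors of order $1/n$. This shows that $v$ is within $O(1/n)$ of $\Lambda^n$. It also shows that the part of $\Lambda$ within $1/(2n)$ of $v$ has volume of order $n^{-m}$. So the Voronoi cells of $\Lambda^n$ in $\Lambda$ have diameter $O(1/n)$ and volume of exact order $n^{-m}$.

By Stirling's formula, $\Pr(V^n=v\mid P=p)$ is within constant factors of $n^{-m/2}\exp(-nI(v,p))$. Also $I$ is Lipschitz on $\Lambda\times\Omega$. Therefore $\mathcal P^n$ is within constant factors of the second marginal of the probability measure on $\Lambda\times\Omega$ with density proportional to $\exp(-nI)$.

The contraction with center $(\nu(p^*),p^*)$ and ratio $\epsilon/2$ maps $\Lambda\times\Omega$ into its part where $|p-p^*|<\epsilon$. It has Jacobian $(\epsilon/2)^{2m}$, and by joint convexity it does not increase $I$. The bound follows. ∎

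## 4 Construction of the Constraint Sets and Their Lattice Points

Call a probability measure on $[0,1]$ *elementary* if it equals $\frac1L\sum_{j=1}^L\delta_{\theta_j}$ with rational, not necessarily distinct, $\theta_j$. A sequence $(\mu_k)$ of probability measures is *computable* if some program, given $k$ and $l$, returns an elementary measure within $1/l$ of $\mu_k$.

We encode measures by Gödel's Chinese remainder device. For a triple $T=(A,B,L)$ of positive integers, let $\theta_j(T)$ be the fractional part of $A/(1+jB)$, and let

$$\mu[T]=\frac1L\sum_{j=1}^L\delta_{\theta_j(T)}.$$

The triple is *proper* if $A>1+LB$ and $\theta_j(T)\neq0$ for $1\le j\le L$.

We use Matiyasevich's nine unknowns theorem (see Jones [1982]). It states that for every recursively enumerable set of positive integers there is an integer polynomial $U_0$ such that a positive integer $a$ belongs to the set exactly when $U_0(a,u_1,\dots,u_9)=0$ is solvable in positive integers.

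**Lemma 4.1** *There is an integer polynomial $U(e,A,B,L,u_1,\dots,u_9)$ with the following property. From a program for a computable sequence $(\mu_k)$ one can compute a positive integer $e$ such that:*

*(a) the triples $T$ of positive integers for which $U(e,T,u)=0$ is solvable in positive integers form a sequence of proper triples $T_k=(A_k,B_k,L_k)$, $k\ge1$;*

*(b) $d(\mu[T_k],\mu_k)\le2/k$;*

*(c) $A_{k+1}>kM_k$, where $M_k$ is the least value of $\max(A_k,B_k,L_k,u_1,\dots,u_9)$ over the positive solutions of $U(e,T_k,u)=0$.*

**Proof:** Take a standard numbering of the programs that list triples. Code quadruples of positive integers by an injective integer polynomial, obtained by iterating $(a+b)^2+a$. The codes of those $(e,T)$ for which program $e$ lists $T$ form a recursively enumerable set. The nine unknowns theorem gives a polynomial $U$ such that $U(e,T,u)=0$ is solvable exactly when program $e$ lists $T$.

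Given $k$, compute an elementary measure $\frac1L\sum\delta_{\theta_j}$ within $1/k$ of $\mu_k$, and put $B=k\cdot L!$. The moduli $1+jB$, $1\le j\le L$, are pairwise coprime. Choose $r_j\in\{1,\dots,jB\}$ with $|r_j/(1+jB)-\theta_j|\le1/k$. There are arbitrarily large $A$ with $A\equiv r_j\pmod{1+jB}$ for all $j$. So we can compute a proper triple satisfying (b) whose first entry exceeds any given bound.

Consider the following procedure, which has a parameter $e$. It first lists such a triple $T_1$. Having listed $T_k$, it looks for $M_k$ by exhaustive search. If the search ends, it lists a triple $T_{k+1}$ with $A_{k+1}>kM_k$, and continues.

By the recursion theorem (Rogers [1967]), we can compute an $e$ such that program $e$ lists the same triples as this procedure run with parameter $e$. For this $e$ every search ends, because the triple concerned has already been listed. ∎

By (c), both $A_k$ and $M_k$ increase strictly with $k$.

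We now define the first family of bodies. Take $m=18$, so that $y=(y_0,\dots,y_{14})$, and write $z=y_0$. Where $z>0$, name the real ratios

$$\xi=(y_1,\dots,y_{14})/z=(A,B,L,J,K,u_1,\dots,u_9),$$

and where $1+JB>0$ put $\theta=A/(1+JB)-K$. Let $O_e$ be the open set defined by

$$0<z<\tau^2/4,\qquad|x-\alpha|<z,\qquad h<\tau,\tag{3}$$

$$\xi_i>\tfrac12\ \text{ and }\ \xi_i^5+\tfrac12<\frac1z\ \text{ for all } i,\qquad U(e,A,B,L,u)^2<\tfrac12,\qquad J<L+\tfrac12,\qquad0<\theta<1,\tag{4}$$

$$h>\sqrt z\Big(1+\frac1{4A}\Big),\qquad0<t-\theta(\tau-\sqrt z)<\sqrt z.\tag{5}$$

Let $O'$ be the open set defined by (3) together with

$$h>2\sqrt z,\qquad0<t<\tau,\qquad|y_i|<z\quad(i\ge1).$$

Let $\Lambda_e$ be the closure of $O_e\cup O'$.

The purpose of (5) is to rank the lattice points. The square root makes $z=1/n$ far more probable than $z\ge2/n$, and at $z=1/n$ the ratios $\xi_i$ are integers. The factor $1+1/(4A)$ then favors the latest triple whose solution fits into a sample of size $n$.

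**Lemma 4.2** *Each $\Lambda_e$ is admissible and rational semialgebraic. Let $e$ be as in Lemma 4.1, suppose that $n>4/\tau^2$ and $M_k^5<n\le M_{k+1}^5$, and put*

$$h_n=n^{-1/2}\Big(1+\frac1{4A_k}\Big).$$

*Let $X_n$ be the set of points of $S^n$ satisfying:*

*(i) $z=1/n$, $|x-\alpha|<1/n$ and $h_n\le h\le\tau$;*

*(ii) $(A,B,L)=T_k$, and $u$ is a positive solution of $U(e,T_k,u)=0$ with all $u_i^5<n$;*

*(iii) $1\le J\le L_k$, $K=\lfloor A_k/(1+JB_k)\rfloor$ and $0\le t-\theta_J(T_k)(\tau-n^{-1/2})\le n^{-1/2}$.*

*Then $X_n\subseteq\Lambda_e^n$, and every other point of $\Lambda_e^n$ has $n(h-h_n)\ge n^{1/10}/8$.*

**Proof:** On both open sets we have $0<t<\tau$, while $|x-\alpha|$ and all $|y_i|$ are less than $z^{4/5}<\sqrt z<h$. So $\Lambda_e\subseteq W$. The closure of $O'$ contains $E$. Being the closure of an open set, $\Lambda_e$ is a closed body. It is rational semialgebraic by Tarski's theorem.

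Take a point of $X_n$. Since $T_k$ is proper, we have $1\le K\le A_k$ and $0<\theta<1$. All the $\xi_i$ are positive integers with $\xi_i^5\le n-1$. Thus every inequality in (3)–(5) not involving $h$ or $t$ holds strictly. With $x$ and $y$ fixed, the remaining inequalities define a nonempty open rectangle in $(h,t)$, whose closure contains our point. Hence $X_n\subseteq\Lambda_e^n$.

Conversely, take a point of $\Lambda_e^n$. If $z=0$, then $x=\alpha$, which is impossible because $\alpha$ is irrational. So $z\ge1/n$. If $z\ge2/n$, or if the point is in the closure of $O'$, then $h\ge\sqrt{2/n}$ and

$$n(h-h_n)\ge(\sqrt2-\tfrac54)\sqrt n\ge\sqrt n/8.$$

There remain the points in the closure of $O_e$ with $z=1/n$. They satisfy (3)–(5) with weak inequalities, and their ratios $\xi_i=ny_i$ are integers. These integers are therefore positive, with $\xi_i^5<n$ and $U=0$. It follows that $(A,B,L)=T_l$ for some $l$ with $M_l^5<n$, so that $l\le k$.

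If $l<k$, then

$$n(h-h_n)\ge\frac{\sqrt n}4\Big(\frac1{A_l}-\frac1{A_k}\Big)\ge\frac{\sqrt n}{4A_k^2}\ge\frac{n^{1/10}}4.$$

If $l=k$, then $J\le L_k$, so $A_k/(1+JB_k)$ is not an integer. The condition $0\le\theta\le1$ forces $K$ to be its integer part. Also $|x-\alpha|\ne1/n$, by irrationality. So the point lies in $X_n$. ∎

We turn to the second family. Let $f$ be a real polynomial in $\ell\ge1$ variables. Take $m=\ell+5$, so that $y=(y_0,\dots,y_{\ell+1})$. Let $D=\max(2,\deg f)$, and let $\|f\|$ be the sum of the absolute values of the coefficients of $f$. Define the polynomials

$$F(y)=\frac{y_0^D\,f(y_1/y_0,\dots,y_\ell/y_0)}{1+\|f\|},\qquad Q=x^2+\sum_{i=0}^{\ell+1}y_i^2-\alpha^2,$$

$$G=Q+F^2+y_0^{2D+2}(t^2-\tau^2/4),$$

and put

$$\Lambda(f)=W\cap\{G\le0\}.$$

This set is rational semialgebraic when $f$ has integer coefficients.

**Lemma 4.3** *$\Lambda(f)$ is convex and admissible.*

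**Proof:** On $W$, the Hessian of a monomial in $y$ of degree $b\ge4$ has operator norm at most $b^2\tau^{b-2}\le\frac14$. The polynomial $F^2$ is homogeneous of degree $2D\ge4$, and the absolute values of its coefficients sum to at most 1. Put $N=2D+2$. On $W$, the second derivative of $G$ in a direction with components $\dot x,\dot y,\dot t$ is thus at least

$$2\dot x^2+\tfrac32|\dot y|^2+4Ny_0^{N-1}t\,\dot y_0\dot t+2y_0^N\dot t^2.$$

Since $N$ is even and $4N^2\tau^{N-2}\le1$,

$$|4Ny_0^{N-1}t\,\dot y_0\dot t|\le\dot y_0^2+4N^2y_0^{2N-2}t^2\dot t^2\le\dot y_0^2+y_0^N\dot t^2.$$

So $G$ is convex on $W$. It vanishes on $E$. It is negative at the interior point of $W$ with $h=t=\tau/2$, $x=\alpha-\tau/4$ and $y=0$. Hence $\Lambda(f)$ is a compact convex set with nonempty interior that contains $E$. ∎

A *row* is the set of all points of $W^n$ with given values of $h$, $x$ and $y$. Along a row, $t$ runs through the multiples of $1/n$ in $[0,\tau]$. The *level* of the row is $nh$. A row is *special* if $Q=F=0$ and $y_0\ne0$ on it. A special row meets $\Lambda(f)$ in exactly those of its points with $t\le\tau/2$.

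**Lemma 4.4** *(a) For each $R$ and all sufficiently large $n$, every nonspecial row of level at most $R$ is either contained in $\Lambda(f)$ or disjoint from it.*

*(b) For each $R$ and all sufficiently large $n$ such that $n\alpha$ is at distance at least $n^{-1/2}$ from the integers, no row of level at most $R$ is special.*

*(c) If $f$ has no rational zero, there are no special rows. If $f$ has a rational zero, there is an $R$ such that a special row of level $R$ exists for infinitely many $n$.*

**Proof:** (a) On rows of level at most $R$, the integer vector $Y=ny$ ranges over a finite set independent of $n$. Consider the three terms of $G$. The number $(qn)^2Q$ is an integer. The second term is $F(Y)^2n^{-2D}$, and the third is $O(n^{-2D-2})$.

Let $n$ be large. If $Q\ne0$, then $G$ has the sign of $Q$ on the whole row. If $Q=0$ and $F(Y)\ne0$, then $G>0$ on the whole row. If $Q=F=y_0=0$, then $G=0$ on the whole row.

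(b) If $Q=0$, then $|nx-n\alpha|=|Y|^2/(nx+n\alpha)=O(1/n)$, and $nx$ is an integer.

(c) A special row provides the rational zero $(y_1/y_0,\dots,y_\ell/y_0)$. Conversely, a rational zero provides even integers $Y_0\ne0,Y_1,\dots,Y_\ell$ at which $F$ vanishes. Write the sum of their squares as $4a$, and put $Y_{\ell+1}=a-1$ and $R=a+1$. Then $|Y|^2=R^2$.

Pell's equation $X^2-2Z^2=-1$ has infinitely many positive solutions. For each of them take

$$n=qRZ,\qquad x=RX/n,\qquad y=Y/n,\qquad h=R/n.$$

Then $Q=R^2(X^2+1)/n^2-2/q^2=0$. Also $|y_i|\le h$ and $|x-\alpha|=h\,|X-\sqrt2Z|\le h$. Since $n$ is even, $n(h+\frac12)$ is an integer. For large $Z$ we have $h\le\tau$, so these values define a special row of level $R$. ∎

## 5 Universality and Undecidability of the Limiting Behavior

As $n$ grows, the triples $T_1,T_2,\dots$ become available in turn, and by Lemma 4.2 the latest one takes almost all the conditional probability. This yields the first main result.

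**Theorem 5.1 (Universality)** *Let $m=18$, with the uniform prior on the polytope (1). From a program for any computable sequence $(\mu_k)$ of probability measures on $[0,1]$, one can compute an $e$ with the following property. There are integers $n_k\ge1$ with $n_{k+1}>kn_k$ such that, for $\Lambda=\Lambda_e$,*

$$\max_{n_k<n\le n_{k+1}}\Big[d\big(\mathcal P^n,\hat p(\mu_k)\big)+d\big(\mathcal V^n,\hat v(\mu_k)\big)\Big]\longrightarrow0\quad\text{as } k\to\infty.$$

*Conversely, for every admissible rational semialgebraic $\Lambda$ there is a computable sequence $(\lambda_n)$ with $d(\mathcal P^n,\hat p(\lambda_n))+d(\mathcal V^n,\hat v(\lambda_n))\to0$.*

**Proof:** Take $e$ from Lemma 4.1 and put $n_k=M_k^5$. Let $n_k<n\le n_{k+1}$ with $k$ large. The set $X_n$ of Lemma 4.2 contains a point with $n(h-h_n)<1$. Comparing every point of $\Lambda_e^n\setminus X_n$ with this one by Lemma 3.2, we get

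$$\Pr(V^n\notin X_n\mid V^n\in\Lambda_e)\le2(n+1)^m\exp(1-n^{1/10}/8)\longrightarrow0.$$

In $X_n$ the allowed values of $x$, $u$ and $h$ do not depend on $J$. For each $J$ there is one allowed value of $K$, and there are $\sqrt n+O(1)$ allowed values of $t$. By Lemma 3.2(a), given $V^n\in X_n$, each $J\in\{1,\dots,L_k\}$ therefore has probability $(1+o(1))/L_k$, uniformly in $J$.

On $X_n$ we have $t/\tau=\theta_J(T_k)+O(n^{-1/2})$. Hence $d(\lambda_n,\mu[T_k])\to0$. The first assertion now follows from Lemmas 4.1(b) and 3.3.

For the converse, the finite set $\Lambda^n$ can be listed. Each $\Pr(V^n=v)$ is the average of a rational polynomial over a rational polytope, so it is a computable rational number. Thus the measures $\lambda_n$ of Lemma 3.3 form a computable sequence. ∎

Up to the time scale, then, computability is the only restriction on how the posterior moves along the segment of minimizers. One fixed system of polynomial inequalities, with a single integer parameter $e$, produces all the possibilities.

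**Corollary 5.2** *Let $m$ and the prior be as in Theorem 5.1.*

*(a) Let $\mathcal M$ be a set of probability measures on $[0,1]$. Then $\hat p(\mathcal M)$ is the set of limit points of $(\mathcal P^n)$ for some admissible rational semialgebraic $\Lambda$ if and only if $\mathcal M$ is the set of limit points of a computable sequence. In particular, the possible limits are exactly the images of limits of computable sequences.*

*(b) For some $\Lambda_e$, every probability measure on $\hat p([0,1])$ is a limit point both of $(\mathcal P^n)$ and of its Cesàro averages.*

*(c) For some $\Lambda_e$, the laws $\mathcal P^n$ and $\mathcal V^n$ converge to point masses at noncomputable points. The limits are the same for every prior on $\Omega$ with density bounded between positive constants.*

*(d) The set of $e$ for which the posterior given $V^n\in\Lambda_e$ converges is $\Pi^0_3$-complete. In particular, it is undecidable even with an oracle for the halting problem.*

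**Proof:** Part (a) follows from the two halves of Theorem 5.1.

For (b), let $(\mu_k)$ list every elementary measure infinitely often. Among the integers up to $n_{k+1}$, the proportion outside $(n_k,n_{k+1}]$ is less than $1/k$. So the average up to $n_{k+1}$ is also within $o(1)$ of $\hat p(\mu_k)$.

For (c), we use the construction of Specker [1949]. Let $a_1,a_2,\dots$ be a computable listing, without repetition, of an undecidable set of positive integers. Let $\mu_k$ be the point mass at $\sum_{i\le k}4^{-a_i}$. These sums converge to a noncomputable number. A change of prior as described multiplies conditional probabilities by bounded factors, and so preserves convergence to a point mass.

For (d), Lemma 3.3 shows that convergence is equivalent to

$$\forall l\ \exists N\ \forall n,n'\ge N:\quad d(\lambda_n,\lambda_{n'})\le1/l.$$

This is a $\Pi^0_3$ condition on $e$, since $\lambda_n$ is an elementary measure computable from $e$ and $n$.

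Conversely, every $\Pi^0_3$ set has the form

$$\{i\mid\text{for each } a\ge1,\text{ only finitely many } b\text{ satisfy } H(i,a,b)\}$$

with $H$ decidable (Rogers [1967]). List all pairs $(a_k,b_k)$ without repetition. Let $\mu_{2k}$ be the point mass at $2^{-a_k}$ if $H(i,a_k,b_k)$ holds, and let all other terms be $\delta_0$. This sequence converges exactly when $i$ is in the set. Theorem 5.1 computes the required $e$ from $i$. ∎

By Lemma 3.4, convex bodies cannot exhibit the whole of this range of behavior. The second main result shows that their convergence can nevertheless depend on an arbitrary Diophantine equation.

**Theorem 5.3 (Convex Constraints)** *Let $f$ be a real polynomial in $\ell\ge1$ variables. Let $m=\ell+5$, with the uniform prior on the polytope (1), and let $\Lambda$ be the convex body $\Lambda(f)$. Then each of the sequences $(\mathcal P^n)$ and $(\mathcal V^n)$ converges if and only if $f$ has no zero in $\mathbb Q^\ell$. In either case, along a set of sample sizes of density one, they converge to the uniform distributions on $\hat p([0,1])$ and $\hat v([0,1])$.*

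**Proof:** Give a row of level $r$ the weight $w_n(n/2+r)/w_n(\lceil n/2\rceil)$. By (2), for large $n$ this weight lies between $(c/4)^r$ and $\exp(1-r)$. There are at most $(2r+1)^{m-2}$ rows of level $r$. So the total weight of all rows is bounded, and the weight of the rows above level $R$ tends to zero as $R\to\infty$, uniformly in large $n$.

The row with $y=0$, $x=\lfloor n\alpha\rfloor/n$ and level in $[1,2)$ is contained in $\Lambda(f)$. Its weight is at least $(c/4)^2$. All rows have the same number of points. Lemma 3.2(a) therefore gives

$$\lim_{R\to\infty}\limsup_{n\to\infty}\Pr(nh(V^n)>R\mid V^n\in\Lambda(f))=0.\tag{6}$$

It also shows that, for fixed $R$ and large $n$, any special row of level $R$ has conditional probability bounded away from zero.

Let $\beta_n$ be the conditional probability that $V^n$ lies in a special row. Let $\sigma$ and $\sigma'$ be the uniform distributions on $[0,1]$ and $[0,\frac12]$. By Lemma 3.2(a), the points of a row are asymptotically equally likely. Combining this with Lemma 4.4(a) and (6), we obtain

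$$d\big(\lambda_n,\ (1-\beta_n)\sigma+\beta_n\sigma'\big)\longrightarrow0.$$

By Lemma 4.4(b) and (6), $\beta_n\to0$ along those $n$ for which $n\alpha$ is at distance at least $n^{-1/2}$ from the integers. These $n$ have density one, because $n\alpha$ is equidistributed modulo 1.

If $f$ has no rational zero, Lemma 4.4(c) gives $\beta_n=0$, so $\lambda_n\to\sigma$. If $f$ has a rational zero, the same lemma gives $\limsup\beta_n>0$, so $(\lambda_n)$ has a second limit point. Lemma 3.3 completes the proof. ∎

Two outside results turn this theorem into impossibility statements.

The first is the theorem of Wilkie [1996] that every subset of the line definable by a first-order formula over the real field with exponentiation is a finite union of points and intervals. Conditions A1 and A2, strict convexity, and nondegeneracy of Hessians can all be expressed by such formulas.

The second is the negative solution of Hilbert's tenth problem over $\mathbb Q$ (OpenAI [2026]; see also Bhargava and Burungale [2026]). We use it in the form given by Sun [2026, Theorem 1.1]: no algorithm decides whether an integer polynomial in 27 variables has a rational zero. These three papers are recent preprints, and only part (b) below depends on them.

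**Corollary 5.4** *Let the prior be uniform on the polytope (1).*

*(a) For $m=6$ there is a semialgebraic family of admissible convex bodies, indexed by a real number $a$, for which the posterior converges exactly when $a$ is irrational. Hence no first-order condition on $\Lambda$ and $\Omega$ over the real field with exponentiation is necessary and sufficient for convergence, even for convex bodies.*

*(b) For $m=32$, no algorithm decides whether the posterior converges for a given admissible, convex, rational semialgebraic $\Lambda$.*

**Proof:** For (a), take $f(X)=X-a$ in Theorem 5.3. A condition of the stated kind would define the set of irrational numbers, contrary to Wilkie's theorem. For (b), take $\ell=27$ and note that $\Lambda(f)$ is obtained effectively from $f$. ∎

## 6 Discussion and Conclusion

Under A1 and A2, the theorem of Ben-Tal, Brown and Smith reduces inference from conflicting information to an optimization problem. Our results show how much of this reduction rests on A2. All the bodies $\Lambda_e$ have the same projections $\nu(p)$, the same function $I(\Lambda,p)$ on $\Omega$, and the same optimal pairs. Relative entropy confines the posterior to the segment of optimal points, but every computable movement along that segment occurs.

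Assuming that a degenerate limit exists does not restore an effective rule, since the limit may be noncomputable. Averaging over the sample size does not restore convergence. Convexity excludes some of these behaviors, but by Corollary 5.4 it yields neither a first-order geometric criterion nor an algorithm.

The constructions are asymptotic, and the sample sizes involved are enormous. In the convex examples the failure of convergence is confined to a set of sample sizes of density zero, and its amplitude can be very small. We do not claim that 19 and 33 are the least possible numbers of outcomes. We have also not determined whether the convex problem is as hard as the general one.
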